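\documentclass[11pt]{article}
\usepackage{amsmath,amssymb,amsthm,mathrsfs}
\usepackage[round]{natbib}
\usepackage[margin=1in]{geometry}
\newcommand{\E}{\mathbb{E}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\cG}{\mathcal{G}}
\newcommand{\cT}{\mathcal{T}}
\newcommand{\sL}{\mathscr{L}}
\newcommand{\sU}{\mathscr{U}}
\newcommand{\Rad}{\mathfrak{R}}
\newcommand{\tr}{^{\top}}
\newcommand{\eps}{\varepsilon}
\newcommand{\vt}{\vartheta}
\newcommand{\wh}{\widehat}
\newcommand{\wt}{\widetilde}
\newcommand{\wb}{\overline}
\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{corollary}{Corollary}
\newtheorem{lemma}{Lemma}
\theoremstyle{definition}
\newtheorem{remark}{Remark}
\newtheorem{case}{Case}

\title{Synthetic Labels from a Surrogate with Direct Feature Effects:\\
Minimax Semi-supervised Phenotyping in\\ Additive and Log-linear Models}
\author{Claude}
\date{Autonomous unpublished manuscript}

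\begin{document}
\maketitle

\begin{abstract}
\noindent
Phenotyping from electronic health records (EHR) relies on $n$ chart-reviewed labels $Y$ and on $N\ge n$ further records that contain only features $X\in\R^p$ and a surrogate $S$. A common way to save labels is to assume that $S$ depends on $X$ only through $Y$. We show that this assumption can fail through every feature, by an amount that does not vanish, at no cost in the rate of convergence. We study two models with unknown baseline distributions. In the first, the features shift $S$ within each class. In the second, they act log-linearly on a count $S$. We assume light tails, overlap and an informative surrogate. The direct effects belong to a known convex class that satisfies a norm interpolation inequality and whose Rademacher complexity on $N$ records is $O(n^{-\kappa})$ for some $\kappa>0$. Using only convex programs, we construct a bounded synthetic label $T(S,X)$ whose conditional mean given $(X,Y)$ equals $Y$ up to an $L_2$ error $O_p(n^{-1/2}+\eps)$. Here $\eps$ is the distance from the model, and the bound does not involve the dimension. For an $s$-sparse logistic phenotype model with bounded coefficient norm and a regular design, this gives excess risk of order $s\log p/N+1/n+\min(\eps^2,s\log p/n)$ without knowledge of $s$ or $\eps$. We prove a matching lower bound for $s\le\sqrt p$. In the additive model we also show that this rate cannot be attained from the least squares coefficient of $S$ on $X$ together with the labels, and that it fails for errors with exponential tails.
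\end{abstract}

\section{Introduction}

Research with electronic health records (EHR) usually begins by deciding which patients have the disease under study. Chart review gives the true status $Y$ for a small number $n$ of patients. For a much larger number $N$, one sees a long feature vector $X\in\R^p$ and a surrogate $S$, such as a count of diagnosis codes. Since review is the expensive step, the basic question is how small $n$ can be.

The question has a favorable answer when $S$ is independent of $X$ given $Y$. The regression of $S$ on $X$ is then an affine function of $\Pr(Y=1\mid X)$, and labels are needed only to fix a few scalars. This independence is hard to defend in EHR data, where health care use, competing diagnoses and medications all generate codes directly. \citet{zhang} therefore treated it as a prior belief. Their prior adaptive semi-supervised (PASS) estimator shrinks the logistic coefficient $\beta_0$ toward a multiple of the least squares coefficient $\alpha^*$ of $S$ on $X$. For large $N$, their excess risk bound is of order $1/n$ when the two vectors are parallel. It returns to the supervised order $s\log p/n$, where $s$ is the sparsity of $\beta_0$, when $\alpha^*$ misses both the direction and the support of $\beta_0$. Direct effects of $X$ on $S$ can move $\alpha^*$ in any direction. This leaves open whether they destroy the information in the unlabeled records or merely hide it from least squares.

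Other approaches do not settle this question. \citet{chak} also rely on a common direction for the surrogate and the outcome. \citet{liu} remove the need for an elliptical design, but keep the common direction and start from a consistent supervised estimator. The imputation methods of \citet{hou} and \citet{xia} allow general dependence between $S$ and $X$. They learn the imputation model from the labels, so their label cost grows with its complexity. Unbiased losses for noisy labels \citep{nat} use error rates that do not depend on $X$, and \citet{egami} use several conditionally independent measurements. Mixture models that adjust the surrogate for health care use are established in practice \citep{yu,liao}. On the theoretical side, \citet{kit} prove nonparametric identification of switching regressions, and \citet{mak} give efficient algorithms for parametric mixtures of experts with Gaussian inputs. We know of no earlier dimension-free label bound that covers a single surrogate with unknown error distributions and high dimensional or nonparametric direct effects.

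In this paper we prove such a bound for additive direct effects, and for log-linear direct effects on a count. The conditions are light tails, overlap, an informative surrogate, and a known convex class of direct effects. This class must satisfy a norm interpolation inequality and have polynomially small Rademacher complexity. We obtain three results.
\begin{enumerate}
\item The surrogate can be converted into a bounded \emph{synthetic label} whose conditional bias is $O_p(n^{-1/2}+\eps)$, where $\eps$ is the distance from the model (Theorem~\ref{thm:label}). No model for $\Pr(Y=1\mid X)$ is used, the design need not be elliptical, and every feature may affect $S$. Any regression method for bounded responses can then be trained on the unlabeled records.
\item For the sparse logistic target of \citet{zhang}, under standard design conditions and for $s\le\sqrt p$, the minimax rate is
\[
\min\Big\{1,\ \frac{s\log p}{N}+\frac1n+\min\Big(\eps^2,\frac{s\log p}{n}\Big)\Big\}.
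\]
One estimator attains it for all $s$ and $\eps$ (Theorems~\ref{thm:upper} and~\ref{thm:lower}). The rate is the same as when there are no direct effects.
\item In the additive model, an estimator that uses the unlabeled population only through its first two moments and the law of $X$ cannot improve on the supervised rate in the worst case. Also, the tail condition cannot be weakened to exponential tails (Propositions~\ref{prop:pass} and~\ref{prop:tail}).
\end{enumerate}

Our construction makes the synthetic label insensitive, to any prescribed order, to errors in the estimated direct effects. Higher order orthogonality of this kind goes back to \citet{wat}, and was developed by \citet{mac} and \citet{bon}. The closest technical precedent is \citet{jin}, who obtain it in a partially linear model by estimating the cumulants of an independent error from residuals. Here the class is unobserved, and the labels are too few to supply even a rough initial estimate. We show that the orthogonality equations are solvable at every order because the surrogate is informative. We initialize through the tails of the surrogate, in a finite sample version of an identification idea of \citet{kit}. We then use the same equations to build gradients for the algorithm of \citet{fw}.

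Section~2 describes the models and the estimators. Section~3 states the theoretical results and works out specific cases. Section~4 discusses limitations. Proofs are in the Supplementary Materials that follow it.

\section{Methodology}

\subsection{Setup}

We observe independent records from one distribution of $(Y,S,X)\in\{0,1\}\times\R\times\R^p$, with $p\ge2$. The labeled sample $\sL$ has $n\ge3$ complete records. The unlabeled sample $\sU$ has $N\ge n$ further records of $(S,X)$. Let $\pi_y(x)=\Pr(Y=y\mid X=x)$, $W=(1,S,X\tr)\tr$ and $\sigma(u)=e^u/(1+e^u)$. The phenotype coefficient $\vt_0=(\zeta_0,\gamma_0,\beta_0\tr)\tr$ is the minimizer of
\[
Q(\vt)=\E\{\log(1+e^{\vt\tr W})-Y\vt\tr W\}.
\]
It is the true coefficient if $\Pr(Y=1\mid S,X)$ is logistic, which we do not require.

We write $|\cdot|_q$ for vector norms and $\|\cdot\|_q$ for $L_q$ norms, and put $\|V\|_\psi=\inf\{u>0:\E e^{|V|/u}\le2\}$. For a function built from the data, norms and conditional means refer to a new record, with the data held fixed. Suprema are assumed measurable.

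\subsection{Model Assumptions}

We replace conditional independence of $S$ and $X$ by one of two models. The first is
\begin{equation}
S=g_Y(X)+U,\qquad U\mid (X,Y)\sim F_Y, \tag{$\mathcal M_{\rm add}$}\label{add}
\end{equation}
where the functions $g_0,g_1$ and the laws $F_0,F_1$ are unknown. The errors need not be centered or symmetric. The second, for a count, is
\begin{equation}
\Pr(S=t\mid X=x,Y=y)=q_y(t\mid x):=\frac{F(t)\,e^{t\{g(x)+\gamma y\}}}{Z_y(x)},\qquad t=0,1,\dots, \tag{$\mathcal M_{\rm count}$}\label{count}
\end{equation}
where $g$, $\gamma$ and the mass function $F$ are unknown and $Z_y(x)$ is the normalizing constant. This is a generalized linear model with an unspecified baseline \citep{rat}, and it includes Poisson regression. In this model we put $g_0=g_1=g$. Constant $g_0$ and $g_1$ give conditional independence in both models.

The models only need to hold approximately. Fix $L\ge1$, $\iota>0$, $\kappa\in(0,1/2]$, $\nu\in(0,1]$ and a nondecreasing function $\Psi:[0,\infty)\to[1,\infty)$. Call a law $F$ \emph{light-tailed} if $\int e^{\lambda|u|}dF(u)\le\Psi(\lambda)$ for all $\lambda\ge0$. Sub-Gaussian and Poisson laws qualify for a suitable $\Psi$. Let $\cG$ be a known class of functions of $x$. With independent random signs $\varsigma_i$, define
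\[
\Rad_M=\E\sup_{h\in\cG-\cG}\Big|\frac1M\sum_{i=1}^M\varsigma_ih(X_i)\Big|.
\]
\begin{itemize}
\item[(A1)] $\cG$ is convex and $\Rad_N\le Ln^{-\kappa}$. Every $h\in\cG-\cG$ satisfies $\|h\|_\psi\le L$ and $\|h-\E h\|_\psi\le L\|h-\E h\|_1^{\nu}$.
\item[(A2)] $\E\{1/\pi_y(X)\}\le L$ for $y=0,1$.
\end{itemize}
Say that $S$ is \emph{informative at $x$} if
\begin{equation}\label{inf}
r_x(\lambda):=\frac{\E(e^{\lambda S}\mid X=x,Y=1)}{\E(e^{\lambda S}\mid X=x,Y=0)}
\quad\text{satisfies}\quad
r_x(\lambda)\ge1+\iota\ \text{ and }\ r_x(-\lambda)\le1\quad\text{for all }\lambda\ge1 .
\end{equation}
Let $d(F,F')=\frac12\sup|\int f\,d(F-F')|$, the supremum being over $1$-Lipschitz $f$ with $|f|\le1$. This is at most the total variation distance and at most the Wasserstein distance.
\begin{itemize}
\item[(A3)] For some $\eps\in[0,1]$ we have $\|v(X)\|_2\le\eps$, in one of the following two settings.

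\emph{Additive.} There are $g_0,g_1\in\cG$ with $|g_1-g_0|\le L$, and light-tailed laws $F_0,F_1$. The law $F_{y,x}$ of $S-g_y(x)$ given $X=x$, $Y=y$ is light-tailed for all $x,y$. We put $v(x)=\max_yd(F_{y,x},F_y)$ if $S$ is informative at $x$, and $v(x)=1$ otherwise.

\emph{Count.} The functions in $\cG$ are bounded by $L$. There are $g\in\cG$, $\gamma\in[\iota,L]$ and a light-tailed mass function $F$ with $F(t)\ge1/\Psi(t)$ for $t=0,1,\dots$. Given $X=x$, $Y=y$, the surrogate has a light-tailed mass function $p_y(\cdot\mid x)$ on these integers. We let $v(x)\in[0,1]$ be the larger of the two Hellinger distances between $p_y(\cdot\mid x)$ and $q_y(\cdot\mid x)$.
\end{itemize}
Thus $\eps$ measures only what the direct effects leave unexplained. It does not measure the direct effects themselves. The next result gives familiar conditions for \eqref{inf}.

\begin{proposition}\label{prop:inf}
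Let $F_{0,x},F_{1,x}$ be light-tailed and $|g_1(x)-g_0(x)|\le L$. Suppose that $\E(S\mid X=x,Y=1)-\E(S\mid X=x,Y=0)\ge\mu>0$. Suppose also that either (i) $\Pr(Y=1\mid S,X=x)$ is nondecreasing in $S$, or (ii) the two conditional laws of $S$ are translates. Then \eqref{inf} holds for some $\iota>0$ depending only on $\mu$, $L$ and $\Psi$.
\end{proposition}

\begin{remark}
A logistic phenotype model with $\gamma_0>0$ satisfies (i). By Jensen's inequality it also satisfies (A2) when its linear predictor is sub-Gaussian. The probabilities $\pi_y(x)$ need not be bounded away from zero.
\end{remark}

\subsection{Synthetic Labels}\label{sec:alg}

Let $m=\lceil10/(\kappa\nu)\rceil$ and $K=\lceil n^{\kappa/10}\rceil$, and let $J$ and $\tau$ be positive integer constants. With ${\rm i}=\sqrt{-1}$, we use the test functions
\[
\begin{array}{lll}
\text{additive:}&\phi_t(S)=e^{tS},&t\in\cT=\{{\rm i}j/J:j=1,\dots,J\};\\[2pt]
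\text{count:}&\phi_t(S)=1\{S=t\},&t\in\cT=\{0,1,\dots,2m+1\}.
\end{array}
\]
Given $\wh g_0,\wh g_1\in\cG$ and a block of labeled records, let $\wh F_y(t)$ be the average of $\phi_t(S_i)e^{-t\wh g_y(X_i)}$ over the records with $Y_i=y$. It is zero if there are none. In the count setting we define it for all integers $t\ge0$. Put $\wh A_y(t,x)=e^{t\wh g_y(x)}\wh F_y(t)$.

The idea is that $\E\{\phi_t(S)\mid X=x,Y=y\}$ is nearly $\wh A_y(t,x)$ times a polynomial of degree $m$ in $t$. The error in $\wh g_y$ enters the remainder only at order $m+1$. The coefficients of the polynomial are unknown, but a suitable combination of test functions isolates any one of them. For each $x$, consider the linear system
\begin{equation}\label{sys}
\sum_{t\in\cT}w_t\,t^k\wh A_y(t,x)=b_{y,k},\qquad y=0,1,\quad k=0,\dots,m .
\end{equation}
Let $w(x)$ be its minimum norm solution if a solution with $|w|_2\le J$ exists, and let $w(x)=0$ otherwise. The statistic ${\rm Re}\sum_tw_t(X)\phi_t(S)$ is bounded by $J^{3/2}$. We use it with two kinds of right-hand side.
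\begin{itemize}
\item The \emph{synthetic label} $T$ has $b_{0,k}=0$. It has $b_{1,k}=1\{k=0\}$ in the additive setting, and $b_{1,k}=\sum_{t\ge0}t^k\wh A_1(t,x)$ in the count setting.
\item The \emph{synthetic residual} $R_{y'}$, for $y'=0,1$, has $b_{y,k}=1\{y=y',k=1\}$.
\end{itemize}

Take $K^2+1$ disjoint blocks of size $\lfloor N/(K^2+1)\rfloor$ from $\sU$. Take $K^2$ disjoint blocks of size $\lfloor n/(2K^2)\rfloor$ from $\sL$, and reserve the remaining labels. If a block is empty, set $T=0$. Write $\wb\Psi(\lambda)=e^{L\lambda}\Psi(\lambda)$.

\medskip\noindent\textbf{Step 1 (initialization).} On one unlabeled block, minimize an average loss over $f\in\cG$ and $|a|\le\log\wb\Psi(\tau)$, to within an additive error of $1$. In the additive setting, $\wh g_y$ is the function obtained from the loss
\[
\ell\big(\lambda_y\{S-f(X)\}-a\big),\qquad \lambda_y=(2y-1)\tau,\qquad \ell(u)=B\log(1+e^u/B)-u,
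\]
with $B=20\wb\Psi(2\tau)\wb\Psi(\tau)^2$. In the count setting, $\wh g_0=\wh g_1$ is obtained from the loss
\[
1\{S=\tau\}\,e^{-\tau f(X)-a}+1\{S=0\}\{\tau f(X)+a\}.
\]

\noindent\textbf{Step 2 (refinement).} Repeat the following $K^2$ times. Build $R_0,R_1$ from the current $\wh g_0,\wh g_1$ and a new labeled block. Let $\wt g_y$ maximize the average of $R_yf(X)$ on a new unlabeled block over $f\in\cG$, to within $1/K$. Replace $\wh g_y$ by $(1-1/K)\wh g_y+\wt g_y/K$.

\medskip\noindent\textbf{Step 3 (output).} Build $T$ from the final $\wh g_0,\wh g_1$ and the reserved labels.

\subsection{Estimator of the Phenotype Model}\label{sec:est}

The risk $Q$ involves $Y$ only through $\E(YW)$, a fact often used in weak supervision \citep{pat}. Given an estimate $\wh u$ of this vector and $M$ records, we minimize
\begin{equation}\label{lasso}
\frac1M\sum_{i=1}^M\log(1+e^{\vt\tr W_i})-\wh u\tr\vt+\lambda|\vt|_1,\qquad \lambda=C_1\sqrt{\log p/M},
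\end{equation}
over $|\vt|_2\le L$, to within $1/M$. Here $C_1\ge1$ is a constant.

Split $\sL$ into three nearly equal parts $\sL_1,\sL_2,\sL_3$, and $\sU$ into two nearly equal parts $\sU_1,\sU_2$. Build $T$ from $\sL_1$ and $\sU_1$. The estimator $\wh\vt_{\rm syn}$ solves \eqref{lasso} on $\sU_2$. Its $\wh u$ consists of the averages of $Y$ and $YS$ on $\sL_2$ and the average of $TX$ on $\sU_2$. The estimator $\wh\vt_{\rm sup}$ solves \eqref{lasso} on $\sL_2$, with $\wh u$ the average of $YW$ there. Let $\wb\vt$ be their midpoint. The final estimator is
\[
\wh\vt=\wh\vt_{\rm syn}\quad\text{if}\quad\sum_{i\in\sL_3}\{\sigma(\wb\vt\tr W_i)-Y_i\}(\wh\vt_{\rm syn}-\wh\vt_{\rm sup})\tr W_i<0,
\qquad \wh\vt=\wh\vt_{\rm sup}\quad\text{otherwise.}
\]

\subsection{Computation Details}

The system \eqref{sys} has constant size. Step~1 and \eqref{lasso} are convex programs, and Step~2 consists of $O(n^{1/10})$ linear maximizations over $\cG$. When $\cG$ is a Euclidean or $\ell_1$ ball of linear functions, each maximization has a closed form, and the whole procedure takes a number of arithmetic operations polynomial in $N$ and $p$. The procedure must be told the setting, the class $\cG$ and the constants in the assumptions. It uses neither $\eps$ nor the sparsity of $\beta_0$.

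\section{Theoretical Properties}

\subsection{Notations}

Fix a failure probability $\delta\in(0,1)$. The letters $c$ and $C$ denote positive constants that may change from line to line and depend only on $L,\iota,\kappa,\nu,\Psi$ and $\delta$. The tuning constants $J$, $\tau$ and $C_1$ are fixed, in this order, at sufficiently large values depending on the same quantities. For the results on $\vt_0$ we add one condition.
\begin{itemize}
\item[(A4)] For all $u\in\R^{p+2}$, $|u|_2/L\le\|u\tr W\|_2\le\|u\tr W\|_4\le L|u|_2$. For all $j$, $\E\exp(X_j^2/L^2)\le2$. The minimizer $\vt_0$ exists, $|\vt_0|_2\le L$, and $\beta_0$ has at most $s$ nonzero entries, where $s\ge1$.
\end{itemize}
Define
\[
\Xi=\min\Big\{1,\ \frac{s\log p}{N}+\frac1n+\min\Big(\eps^2,\frac{s\log p}{n}\Big)\Big\}.
\]

\subsection{Main Results}

\begin{theorem}\label{thm:label}
Assume (A1)--(A3), in either setting. The synthetic label of Section~\ref{sec:alg} satisfies $|T|\le C$ and, with probability at least $1-\delta$,
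\[
\big\|\E\{T(S,X)\mid X,Y\}-Y\big\|_2\le C(n^{-1/2}+\eps).
\]
\end{theorem}

The theorem places no smoothness or sparsity condition on $\pi_1$. The same synthetic labels therefore serve any model fitted afterwards.

\begin{corollary}\label{cor}
Assume (A1)--(A3). Consider a regression method trained on independent copies of $(X,V)$. Suppose that, for every response $V$ with $|V|\le J^{3/2}$, it satisfies
\[
\|\wh f-\E(V\mid X)\|_2^2\le A\inf_{f\in\mathcal F}\|f-\E(V\mid X)\|_2^2+r
\]
with probability at least $1-\delta$, where $A\ge1$. Train it on new unlabeled records with $V=T(S,X)$. Then, with probability at least $1-2\delta$,
\[
\|\wh f-\pi_1\|_2^2\le4A\inf_{f\in\mathcal F}\|f-\pi_1\|_2^2+2r+CA(1/n+\eps^2).
\]
\end{corollary}

This follows from the triangle inequality and $\|\E(T\mid X)-\pi_1\|_2\le\|\E(T\mid X,Y)-Y\|_2$. A decomposition into a fully labeled risk and a pseudo-response error appears in \citet{xia}. What Theorem~\ref{thm:label} adds is a bound on the second term that does not grow with $p$ or with the size of $\mathcal F$.

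\begin{theorem}\label{thm:upper}
Assume (A1)--(A4), in either setting. With probability at least $1-\delta$, the estimator of Section~\ref{sec:est} satisfies
\[
Q(\wh\vt)-Q(\vt_0)\le C\,\Xi\qquad\text{and}\qquad|\wh\vt-\vt_0|_2^2\le C\,\Xi .
\]
\end{theorem}

For all lower bounds we take $p\ge16$, an integer $s$ with $1\le s\le\sqrt p$, and $\Psi(\lambda)\ge\exp(e^{\lambda+2})$. We also take $L$ and $1/\iota$ larger than a suitable absolute constant.

\begin{theorem}\label{thm:lower}
Let $X$ be standard normal or uniform on $\{-1,1\}^p$, and let $\eps\in[0,1]$. For every estimator $\wt\vt$ there is a distribution that satisfies (A1)--(A4) with $\cG=\{0\}$, in both settings at once, under which with probability at least $1/4$
\[
Q(\wt\vt)-Q(\vt_0)\ge c\,\Xi\qquad\text{and}\qquad|\wt\vt-\vt_0|_2^2\ge c\,\Xi .
\]
\end{theorem}

\begin{remark}
The lower bound carries over to every class $\cG$ that contains $0$ and meets the assumptions for one of these designs. Hence $\Xi$ is the minimax rate for each such class, and the richness of $\cG$ affects only the constants. When $\eps=0$ and $N$ is large enough, order $1/r$ labels are necessary and sufficient for a small excess risk $r$.
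\end{remark}

The next two results use $X\sim N(0,I_p)$, the class $\cG=\{x\mapsto\eta\tr x:|\eta|_2\le1\}$, and $N\ge pn^{2\kappa}$. Then (A1) holds with $\nu=1$, as shown in Case~\ref{case:lin} below.

\begin{proposition}\label{prop:pass}
Let $\wt\vt$ be any function of $\sL$, the law of $X$, and the exact first and second moments of $(S,X)$. There is a distribution satisfying (A1)--(A4) in the additive setting, with $\eps=0$ and a correct logistic model, under which $|\wt\vt-\vt_0|_2^2\ge c\min(1,s\log p/n)$ with probability at least $1/4$.
\end{proposition}

This covers PASS with $\alpha^*$ known exactly, under any tuning, and every other penalty built from $\alpha^*$. On the same distributions Theorem~\ref{thm:upper} gives the rate $1/n$ once $N\ge ns\log p$.

\begin{proposition}\label{prop:tail}
For every estimator $\wt\vt$ there is a distribution with the following properties. Conditions (A1), (A2) and (A4) hold, the logistic model is correct with $\gamma_0=1$, and \eqref{add} holds exactly with $g_0=g_1\in\cG$. The laws $F_0,F_1$ are fixed and known, have means $-1$ and $1$, and have exponential tails. With probability at least $1/4$,
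\[
|\wt\vt-\vt_0|_2^2\ge c\min\Big\{1,\ \frac{s\log p}{n},\ \Big(\frac{s\log p}{N}\Big)^{1/2}\Big\}.
\]
\end{proposition}

For example, take $p=n$, $s=\lfloor\sqrt n\rfloor$, $N=\lceil n^{3/2}\rceil$ and $\kappa=1/4$. With light tails and $\eps=0$ the rate is $\log n/n$. With exponential tails it is no better than $(\log n/n)^{1/2}$.

\subsection{Specific Cases}

\begin{case}[No direct effects]
The class $\cG=\{0\}$ satisfies (A1), and $\eps$ then measures the failure of conditional independence or of informativeness. Under (A2)--(A4), Theorems~\ref{thm:upper} and~\ref{thm:lower} say how accurate the prior belief of \citet{zhang} must be. For large $N$, a violation below $n^{-1/2}$ costs nothing in the rate. In the worst case, a violation above $(s\log p/n)^{1/2}$ removes the benefit of the unlabeled records.
\end{case}

\begin{case}[Dense linear direct effects]\label{case:lin}
Suppose that $\|u\tr X\|_\psi\le C|u|_2$ and ${\rm Var}(u\tr X)\ge c|u|_2^2$ for all $u$. Let $\cG$ be the linear functions with coefficients in a Euclidean ball of fixed radius. The Cauchy--Schwarz inequality gives $\Rad_N\le C\sqrt{p/N}$. The inequality $\|h\|_2\le\|h\|_1^{1/3}\|h\|_4^{2/3}$ gives the interpolation condition with $\nu=1$. So (A1) holds once $N\ge pn^{2\kappa}$, for any fixed $\kappa\in(0,1/2]$. In the count setting one takes a convex subset whose members are bounded on the support of $X$.

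\citet[Section~4.2]{zhang} simulate violations of their prior with the model $S=\mu Y+\eta_1\tr X+Y\eta_2\tr X+N(0,1)$, where $\eta_2\tr X$ is bounded. This is \eqref{add}, and (A3) holds with $\eps^2=\Pr\{\mu+\eta_2\tr X<\log(1+\iota)\}$. In particular $\eta_1$, which can turn $\alpha^*$ in any direction, does not enter the rate.
\end{case}

\begin{case}[Rough nonparametric direct effects]
Let $\cG$ be a H\"older ball of exponent $a\in(0,1]$ in a fixed number $k$ of known coordinates, whose density on $[0,1]^k$ is bounded below. A bounded H\"older function $h$ has $|h|\ge\|h\|_\infty/2$ on a set of volume at least $c\|h\|_\infty^{k/a}$, so the interpolation condition holds with $\nu=a/(a+k)$. The usual covering bound gives $\Rad_N\le CN^{-a/(2a+k)}$, so (A1) holds for all $N\ge n$. The direct effects can be estimated only at a slow nonparametric rate. Under (A2) and (A3) with $\eps=0$, the bias of the synthetic label is nevertheless $O_p(n^{-1/2})$, however small $a$ is.
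\end{case}

\section{Discussion}

In the two models studied here, a surrogate saves labels because the shape of its distribution within each class is stable. Its level may depend on all the features. Under our assumptions that dependence can be removed using the unlabeled records and a number of labels that does not grow with the dimension.

The results concern rates, and we report no numerical experiments. The constants depend on the order $m$ and may be very large. In the additive setting the value of $J$ comes from a compactness argument, so it is not explicit, and a practical implementation would need data-driven tuning. We also treat the overlap, the strength of the surrogate and the size of the direct effects as fixed, and we do not determine the optimal dependence on them. A binary surrogate with feature-dependent error rates, or a surrogate whose error variance changes with the features, is covered only through $\eps$.

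\bigskip
\setcounter{section}{0}
\renewcommand{\thesection}{S\arabic{section}}
\begin{center}{\Large\bf Supplementary Materials}\end{center}

We use the symmetrization and contraction inequalities \citep{lt} in the following form. Let $P_M$ be the empirical measure of $M$ independent records $O_i$ with law $P$. If $f(\cdot,O)$ is $\Lambda$-Lipschitz and $f(0,O)=0$, then for any class of functions $h$,
\begin{equation}\label{contr}
\E\sup_h|(P_M-P)f(h(O),O)|\le4\Lambda\,\E\sup_h\Big|\frac1M\sum_{i=1}^M\varsigma_ih(O_i)\Big|.
\end{equation}
By Jensen's inequality $M\Rad_M$ is nondecreasing in $M$. The unlabeled blocks of Section~\ref{sec:alg}, of size $M=\lfloor N/(K^2+1)\rfloor$, therefore satisfy
\begin{equation}\label{rad}
\Rad_M\le CK^2n^{-\kappa}\le Cn^{-4\kappa/5}.
\end{equation}
Also, (A2) implies $\Pr(Y=y)\ge1/L$.

\section{Informative Surrogates}

\begin{proof}[Proof of Proposition~\ref{prop:inf}]
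Under (ii), $r_x(\lambda)=e^{\lambda\mu'}$ with $\mu'\ge\mu$. Under (i), tilt the law of $S$ given $X=x$ by $e^{\lambda S}$, and let $\rho(\lambda)$ be the mean of $\Pr(Y=1\mid S,X=x)$ under the tilted law. Then $\rho'(\lambda)$ is the covariance of two nondecreasing functions of $S$, so it is nonnegative. Hence $r_x=\{\pi_0(x)/\pi_1(x)\}\rho/(1-\rho)$ is nondecreasing, and $r_x(0)=1$. The derivative of $\log r_x$ at zero is at least $\mu$. Its second derivative is a difference of two tilted variances, and on $[0,1]$ it is bounded by some $C(L,\Psi)$. Thus $\log r_x(1)\ge\max_{0\le u\le1}(\mu u-Cu^2/2)>0$.
\end{proof}

The next lemma is the reason that \eqref{sys} can be solved at every order in the additive setting.

\begin{lemma}\label{lem:rank}
Let $\mathcal K$ be the set of pairs of laws $(P_0,P_1)$ on $\R$ with the following properties: $\int e^{\lambda|u|}dP_y\le\wb\Psi(\lambda)$ for all $\lambda\ge0$, and the ratio $M_1/M_0$ of their moment generating functions satisfies the inequalities in \eqref{inf}. For all sufficiently large $J$ and every pair in $\mathcal K$, the matrix with rows $(y,k)\in\{0,1\}\times\{0,\dots,m\}$, columns $t\in\{{\rm i}j/J:1\le j\le J\}$ and entries $t^kM_y(t)$ has all of its $2m+2$ singular values at least $2/J$.
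\end{lemma}

\begin{proof}
The moment bound makes $\mathcal K$ tight, and makes $e^{zu}$ uniformly integrable for each $z\in\mathbb C$. Weak convergence in $\mathcal K$ therefore implies pointwise convergence of the entire functions $M_y$, and $\mathcal K$ is weakly compact. On the imaginary axis the $M_y$ are uniformly Lipschitz.

Suppose the claim fails for arbitrarily large $J$. For each such $J$ there are a pair in $\mathcal K$ and complex polynomials $H_0,H_1$ of degree at most $m$, with joint coefficient vector of norm one, such that $|H_0M_0+H_1M_1|<2/J$ on the grid. Pass to a subsequence along which the pairs and the coefficients converge. By equicontinuity the limit satisfies $H_0M_0+H_1M_1=0$ on the segment $[0,{\rm i}]$, and hence on $\mathbb C$.

Since $M_0$ is positive on $\R$ and $(H_0,H_1)\ne0$, the polynomial $H_1$ is not zero. Thus $M_1/M_0=|H_0/H_1|$ at all but finitely many real points. The modulus of a rational function has the same limit in $[0,\infty]$ at $+\infty$ and at $-\infty$. By \eqref{inf} the first limit is at least $1+\iota$ and the second is at most $1$, a contradiction.
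\end{proof}

\section{Conditional Means of the Synthetic Statistics}

Define $\omega_y=1$ in the additive setting. In the count setting define
\[
z_y=\E\{1/Z_y(X)\mid Y=y\},\qquad\omega_y(x)=1/\{z_yZ_y(x)\}.
\]
Since $1/\Psi(0)\le Z_y\le\Psi(2L)$, we have $c\le\omega_y\le C$ in both settings. Let $\E_y$ be expectation under the law whose density, relative to the law of $X$, is proportional to $\pi_y\omega_y$. This density is at most $C$. For fixed $\wh g_0,\wh g_1\in\cG$, put
\[
c_y=\E_y(g_y-\wh g_y),\qquad D_y=g_y-\wh g_y-c_y,\qquad\Delta=\max_y\|D_y\|_\psi .
\]

\begin{lemma}\label{lem:key}
Assume (A1)--(A3). Build $T,R_0,R_1$ from fixed $\wh g_0,\wh g_1\in\cG$ and $n'$ labeled records. There is a function $\xi\ge0$ of these records, with $\E\xi^2\le C/n'$, such that for all $x,y,y'$,
\begin{align*}
|\E(T\mid X=x,Y=y)-y|&\le C\,{\rm err}(x),\\
|\E(R_{y'}\mid X=x,Y=y)-1\{y=y'\}\,\omega_y(x)D_y(x)|&\le C\,{\rm err}(x),
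\end{align*}
where ${\rm err}(x)=|D_0(x)|^{m+1}+|D_1(x)|^{m+1}+\Delta^{m+1}+v(x)+\eps+\xi$. Moreover $\|{\rm err}\|_2\le C(\Delta^{m+1}+\eps+\xi)$.
\end{lemma}

\begin{proof}
The last assertion follows from $\|D_y\|_{2m+2}\le C\Delta$. Let $\wb F_y(t)=\E\{\phi_t(S)e^{-t\wh g_y(X)}\mid Y=y\}$, and define
\[
\xi=\sum_y\sum_{t\in\cT}|\wh F_y(t)-\wb F_y(t)|\quad\text{(additive)},\qquad
\xi=\sum_y\sum_{t\ge0}e^{(L+1)t}|\wh F_y(t)-\wb F_y(t)|\quad\text{(count)}.
\]
The number $n_y$ of records in class $y$ is binomial, so $\E\{1/\max(1,n_y)\}\le2L/n'$. Conditioning on the labels gives
\[
\E|\wh F_y(t)-\wb F_y(t)|^2\le(2L/n')\,\E\{|\phi_t(S)e^{-t\wh g_y(X)}|^2\mid Y=y\}.
\]
The last expectation is $1$ in the additive setting. In the count setting it is at most $\Psi(\lambda)e^{(2L-\lambda)t}$ for every $\lambda\ge0$. Minkowski's inequality now gives $\E\xi^2\le C/n'$.

The statistics are bounded and $|D_y|\le1+|D_y|^{m+1}$. So the conclusion is immediate when ${\rm err}(x)$ exceeds a fixed positive constant, and we may assume that ${\rm err}(x)$ is as small as needed. Let $\chi_y(t)=\E_ye^{tD_y}$, and let $\sum_{k=0}^ma_{y,k}t^k$ be the Taylor polynomial at zero of
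\[
t\mapsto e^{tD_y(x)}/\chi_y(t).
\]
Its coefficients are real and bounded. We have $a_{y,0}=1$, and $a_{y,1}=D_y(x)$ because $\E_yD_y=0$. We show that the systems \eqref{sys} have solutions of norm at most $J$, and that for $t\in\cT$,
\begin{equation}\label{exp}
\E\{\phi_t(S)\mid X=x,Y=y\}=\omega_y(x)\wh A_y(t,x)\sum_{k=0}^ma_{y,k}t^k+O({\rm err}(x)).
\end{equation}

\emph{Additive setting.} Here $t$ is imaginary and $|t|\le1$. Let $M_y$ and $M_{y,x}$ be the moment generating functions of $F_y$ and $F_{y,x}$. The definition of $d$ gives $|M_{y,x'}(t)-M_y(t)|\le2v(x')$ for every $x'$. Therefore
\[
e^{-tc_y}\wb F_y(t)=\E_y\{M_{y,X}(t)e^{tD_y(X)}\}=M_y(t)\chi_y(t)+O(\eps).
\]
It follows that
\begin{align}
\wh A_y(t,x)&=e^{t\{g_y(x)-D_y(x)\}}M_y(t)\chi_y(t)+O(\eps+\xi),\label{a1}\\
\E(e^{tS}\mid X=x,Y=y)&=e^{tg_y(x)}M_y(t)+O(v(x)).\label{a2}
\end{align}
On $[0,{\rm i}]$ we have $|\chi_y-1|\le C\Delta\le1/2$, and $|\chi_y^{(k)}|\le C\Delta^k$ for $1\le k\le m+1$. By the product and chain rules, the derivative of order $m+1$ of $e^{tD_y(x)}/\chi_y(t)$ is at most $C(|D_y(x)|+\Delta)^{m+1}$ in modulus. Taylor's theorem, \eqref{a1} and \eqref{a2} give \eqref{exp}.

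Since $v(x)<1$, the surrogate is informative at $x$. So the two conditional laws of $S-g_0(x)$ form a pair in $\mathcal K$. Multiply column $t$ of the matrix of \eqref{sys} by $e^{-tg_0(x)}$, which has modulus one. By \eqref{a1} and \eqref{a2}, the result differs entrywise from the matrix of Lemma~\ref{lem:rank} by $O(|D_y(x)|+\Delta+v(x)+\eps+\xi)$. For small ${\rm err}(x)$ its singular values are therefore at least $1/J$. The right-hand sides are unit vectors, so solutions of norm at most $J$ exist.

\emph{Count setting.} In this paragraph and the next, constants do not depend on $J$. For each fixed $a$, the Cauchy--Schwarz inequality and the tail bounds give
\begin{equation}\label{hel}
\sum_{t\ge0}e^{at}|p_y(t\mid x')-q_y(t\mid x')|\le C(a)\,v(x')\quad\text{for all }x'.
\end{equation}
Replacing $p_y$ by $q_y$ in $e^{t\wh g_y(x)}\wb F_y(t)$ gives
\[
\wb A_y(t,x)=z_yF(t)e^{t\{g(x)+\gamma y-D_y(x)\}}\chi_y(t).
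\]
By \eqref{hel} and the definition of $\xi$, we have $\sum_te^t|\wh A_y(t,x)-\wb A_y(t,x)|\le C(\eps+\xi)$. We also have the identity
\[
q_y(t\mid x)=\omega_y(x)\wb A_y(t,x)\,e^{tD_y(x)}/\chi_y(t).
\]
For real $t\ge0$, Jensen's inequality gives $\chi_y(t)\ge1$, and $|D_y|\le4L$ gives $|\chi_y^{(k)}(t)|\le C\Delta^ke^{4Lt}$. The Taylor remainder of $e^{tD_y(x)}/\chi_y(t)$ is therefore at most $Ce^{Ct}(|D_y(x)|+\Delta)^{m+1}$. Since $F$ is light-tailed, $\sum_te^{Ct}\wb A_y(t,x)$ is bounded. Together these facts give
\begin{equation}\label{l1}
\sum_{t\ge0}\Big|p_y(t\mid x)-\omega_y(x)\wh A_y(t,x)\sum_{k=0}^ma_{y,k}t^k\Big|\le C\,{\rm err}(x),
\end{equation}
which contains \eqref{exp}.

For small ${\rm err}(x)$, the square matrix of \eqref{sys} is close to the matrix with entries $z_yF(t)e^{tg(x)}\,t^ke^{\gamma yt}$. The factors $z_y$ and $F(t)e^{tg(x)}$, $t\in\cT$, lie in $[c,C]$. By Rolle's theorem, a nonzero function $H_0(t)+H_1(t)e^{\gamma t}$, with real polynomials of degree at most $m$, has at most $2m+1$ real zeros. So the matrix with entries $t^ke^{\gamma yt}$ is invertible. By continuity its inverse is bounded uniformly over $\gamma\in[\iota,L]$. The right-hand sides of \eqref{sys} are bounded as well. The solutions therefore have norm at most a constant, and we take $J$ larger than this constant.

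\emph{Conclusion.} Multiply \eqref{exp} by $w_t(x)$, sum over $t\in\cT$, and use \eqref{sys}. The statistic with right-hand side $b$ has conditional mean
\[
\omega_y(x)\sum_{k=0}^ma_{y,k}b_{y,k}+O({\rm err}(x)).
\]
This proves the claim for $R_{y'}$, for $T$ when $y=0$, and for $T$ in the additive setting. For $T$ in the count setting with $y=1$, the main term is $\sum_{t\ge0}\omega_1(x)\wh A_1(t,x)\sum_ka_{1,k}t^k$. By \eqref{l1} it equals $\sum_tp_1(t\mid x)+O({\rm err}(x))=1+O({\rm err}(x))$.
\end{proof}

\section{Proof of Theorem~\ref{thm:label}}

\begin{lemma}\label{lem:init}
Assume (A1)--(A3). There is a constant $C_0$, not depending on $\tau$, with the following property. For every integer $\tau\ge1$, if $\eps$ and $1/n$ are below a positive constant that may depend on $\tau$, then with probability at least $1-\delta/3$ the output of Step~1 satisfies
\[
\inf_{a\in\R}\|g_y-\wh g_y-a\|_1\le C_0/\tau,\qquad y=0,1.
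\]
\end{lemma}

\begin{proof}
In this proof only $c_\tau$ and $C_\tau$ may depend on $\tau$. Each loss is a $C_\tau$-Lipschitz function of $\pm\tau f(X)+a$ on the feasible range. Subtract from it the loss at a fixed feasible point. By \eqref{contr}, the expected uniform deviation of the difference is at most $C_\tau(\Rad_M+M^{-1/2})$, which tends to zero as $n\to\infty$ by \eqref{rad}. So for large $n$, with probability at least $1-\delta/3$, each computed pair $(\wh g_y,\wh a)$ has expected loss within $3$ of that of every feasible pair. We work on this event.

\emph{Additive setting.} Fix $y$. Define
\[
k(x)=\log\E[e^{\lambda_y\{S-g_y(x)\}}\mid X=x],\qquad V=\lambda_y\{S-g_y(X)\}-k(X).
\]
Since $|g_1-g_0|\le L$, we have $|k|\le\log\wb\Psi(\tau)$, $\E(e^V\mid X)=1$ and $\E(e^{2V}\mid X)\le B/20$. Put $u_{f,a}=k-a+\lambda_y(g_y-f)$. Up to a constant, the expected loss of $(f,a)$ is $\E\rho_X(u_{f,a}(X))$, where
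\[
\rho_x(u)=G_x(u)-u,\qquad G_x(u)=\E\{B\log(1+e^{V+u}/B)\mid X=x\}.
\]
We claim that
\begin{equation}\label{coer}
|u|-4\le\rho_x(u)\le e^u-u .
\end{equation}
Indeed, $z-z^2/2\le\log(1+z)\le z$ for $z\ge0$ gives $e^u-e^{2u}/40\le G_x(u)\le e^u$. This yields the upper bound, and also $G_x(0)\le1$ and $G_x(2)\ge5$. By convexity $G_x(u)\ge2u$ for $u\ge2$, which gives the lower bound there. For $u\le2$ the lower bound follows from $G_x\ge0$.

Let $a^*=\log\int e^{\lambda_yu}dF_y(u)$, which is feasible, and let $u^*=u_{g_y,a^*}=k-a^*$. The moment generating function of a light-tailed law at $\lambda_y$ is at least $1/\Psi(\tau)$. Replacing $e^{\lambda_yu}$ by the bounded Lipschitz function $\min(e^{\lambda_yu},H)$ changes it by at most $\Psi(2\tau)/H$. Hence there is $c_\tau\in(0,1)$ such that $v(x)\le c_\tau$ implies $M_{y,x}(\lambda_y)/M_y(\lambda_y)\in[1/2,2]$.

At such an $x$, \eqref{inf} shows that class $y$ has the larger conditional mean of $e^{\lambda_yS}$. Thus
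\[
\pi_y(x)M_{y,x}(\lambda_y)\le e^{k(x)}\le M_{y,x}(\lambda_y),\qquad\text{and so}\qquad\log\{\pi_y(x)/2\}\le u^*(x)\le\log2 .
\]
The remaining $x$ have probability at most $\eps^2/c_\tau^2$, and $|u^*|\le C_\tau$ everywhere. By (A2), for small $\eps$,
\[
\E(e^{u^*}-u^*)\le2+\E\log\{2/\pi_y(X)\}+C_\tau\eps^2\le3+\log(2L).
\]
Let $\wh u=u_{\wh g_y,\wh a}$. By \eqref{coer}, both $\|u^*\|_1$ and $\|\wh u\|_1$ are at most $10+\log(2L)$. The difference $\wh u-u^*$ equals $\lambda_y(g_y-\wh g_y)$ plus a constant, and the claim follows.

\emph{Count setting.} Let $q(t\mid x)=\sum_y\pi_y(x)q_y(t\mid x)$, so that $c\le q(0\mid x)\le1$. Put
\[
u_{f,a}(x)=\log\{q(\tau\mid x)/q(0\mid x)\}-\tau f(x)-a .
\]
The loss is bounded by $C_\tau$. By \eqref{hel} its expectation is, uniformly in $(f,a)$, within $C_\tau\eps$ of
\[
\E\{q(0\mid X)(e^{u_{f,a}}-u_{f,a})\}+\text{constant}.
\]
The value $a^*=\log F(\tau)+\gamma\tau$ is feasible, and
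\[
u^*(x):=u_{g,a^*}(x)=\log\frac{\pi_1(x)/Z_1(x)+e^{-\gamma\tau}\pi_0(x)/Z_0(x)}{q(0\mid x)}\in\big[\log\{c\,\pi_1(x)\},\,C\big].
\]
So $\E(e^{u^*}-u^*)\le C$ by (A2). Since $e^u-u\ge|u|$, we obtain $\|u^*\|_1+\|u_{\wh g_y,\wh a}\|_1\le C$ when $C_\tau\eps\le1$. The claim follows as before.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:label}]
Since $|T|\le J^{3/2}$, it suffices to treat $\eps$ and $1/n$ below a small constant. Define
\[
\langle f,h\rangle_y=\E\{\pi_y\omega_y(f-\E_yf)(h-\E_yh)\},\qquad
\Phi_y=\langle g_y-\wh g_y,\,g_y-\wh g_y\rangle_y,\qquad\Phi=\max_y\Phi_y .
\]
By (A1), $\langle h,h\rangle_y\le C$ for $h\in\cG-\cG$. The Cauchy--Schwarz inequality and (A2) give $\|D_y\|_1^2\le\Phi_y\E\{1/(\pi_y\omega_y)\}\le C\Phi_y$. Apply the interpolation condition to $h=g_y-\wh g_y$, for which $h-\E h=D_y-\E D_y$. This yields
\begin{equation}\label{interp}
\Delta\le C\Phi^{\nu/2}.
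\end{equation}
In the other direction, $\Phi_y\le C\|h-\E h\|_2^2\le C\|h-\E h\|_1^{2\nu}$. On the event of Lemma~\ref{lem:init}, Step~1 therefore ends with $\Phi\le C\tau^{-2\nu}$, where $C$ does not depend on $\tau$.

Call a round of Step~2 \emph{good} if its labeled block has $\xi\le1/K$ and its unlabeled block satisfies
\[
\max_y\sup_{h\in\cG-\cG}|(P_M-P)\{R_yh(X)\}|\le1/K .
\]
Both blocks are independent of the past. By Lemma~\ref{lem:key}, \eqref{contr}, \eqref{rad} and Markov's inequality, a round fails to be good with conditional probability at most $C(K^4/n+K^3n^{-\kappa})$. The sum over the $K^2$ rounds is at most $C(n^{-7/10}+n^{-\kappa/2})$, which is below $\delta/3$ for large $n$.

Consider a good round. By Lemma~\ref{lem:key}, for every $h\in\cG-\cG$,
\[
\big|\E\{R_yh(X)\}-\langle g_y-\wh g_y,h\rangle_y\big|\le C\|{\rm err}\|_2\|h\|_2\le C(\Delta^{m+1}+\eps+1/K).
\]
Since $g_y\in\cG$, the choice of $\wt g_y$ gives $P_M\{R_y(g_y-\wt g_y)\}\le1/K$. Hence
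\[
\langle g_y-\wh g_y,\,g_y-\wt g_y\rangle_y\le C(\Delta^{m+1}+\eps+1/K).
\]
The updated function lies in $\cG$ by convexity, and its error is $(1-1/K)(g_y-\wh g_y)+(g_y-\wt g_y)/K$. Expanding the square and using \eqref{interp}, we find that the updated value $\Phi^+$ satisfies
\[
\Phi^+\le\Big(1-\frac1K\Big)\Phi+\frac{C_2}{K}\Big(\Phi^{\nu(m+1)/2}+\eps+\frac1K\Big),
\]
where $C_2\ge1$ does not depend on $\tau$.

Let $\Phi_*=1/(2C_2)$. Fix $\tau$ so large that Step~1 ends with $\Phi\le\Phi_*$, and assume $2C_2(\eps+1/K)\le\Phi_*$. Since $\nu(m+1)/2\ge5/\kappa\ge2$, the inequality $\Phi\le\Phi_*$ implies
\[
\Phi^+\le\Big(1-\frac1{2K}\Big)\Phi+\frac{C_2}{K}\Big(\eps+\frac1K\Big)\le\Phi_* .
\]
After $K^2$ good rounds, therefore, $\Phi\le e^{-K/2}+2C_2(\eps+1/K)\le C(\eps+1/K)$. By \eqref{interp},
\[
\Delta^{m+1}\le C(\eps+1/K)^{5/\kappa}\le C(\eps+n^{-1/2}).
\]
Step~3 uses at least $n/2$ new labels, so its $\xi$ is at most $Cn^{-1/2}$ with probability at least $1-\delta/3$. The theorem now follows from Lemma~\ref{lem:key}.
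\end{proof}

\section{Proof of Theorem~\ref{thm:upper}}

By (A4) and the Cauchy--Schwarz and Markov inequalities, there is a constant $H$ such that, for unit vectors $u$ and $|\vt|_2\le L+1$,
\begin{equation}\label{small}
\E\big[(u\tr W)^2\,1\{|u\tr W|\le H,\ |\vt\tr W|\le H\}\big]\ge1/(2L^2).
\end{equation}
Consequently
\begin{equation}\label{hess}
cI\preceq\nabla^2Q(\vt)\preceq CI\qquad\text{for }|\vt|_2\le L+1 .
\end{equation}
It is thus enough to bound $|\wh\vt-\vt_0|_2$. The following lemma is the restricted strong convexity argument of \citet{neg}, with an additional dense error in the score.

\begin{lemma}\label{lem:lasso}
Assume (A4). Let $b\ge0$ be deterministic, and let $\mathcal E$ be the event that
\[
P_M\{\sigma(\vt_0\tr W)W\}-\wh u=e_1+e_2\quad\text{for some }e_1,e_2\text{ with }|e_1|_\infty\le\lambda/2,\ |e_2|_2\le b .
\]
Outside an event of probability $\delta/8$, on $\mathcal E$ the output $\check\vt$ of \eqref{lasso} satisfies $|\check\vt-\vt_0|_2\le C(\lambda\sqrt s+b)$.
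\end{lemma}

\begin{proof}
Put $h=\check\vt-\vt_0$ and $r=2\lambda\sqrt{s+2}+b$, so that $r^2\ge1/M$. Since $|h|_2\le2L$, we may assume that $r$ is below a small constant. We may also assume $|h|_2\ge r$. Let $\Gamma\ge0$ be the remainder in the first order expansion of the smooth part of \eqref{lasso} at $\vt_0$, evaluated at $\check\vt$. The support $I$ of $\vt_0$ has at most $s+2$ elements. Comparing the objective at $\check\vt$ and at $\vt_0$ gives, on $\mathcal E$,
\[
\Gamma\le\tfrac\lambda2|h|_1+b|h|_2+\lambda(2|h_I|_1-|h|_1)+1/M,\qquad\text{and so}\qquad\Gamma+\tfrac\lambda2|h|_1\le2r|h|_2 .
\]
Thus $u=h/|h|_2$ lies in the deterministic set $\mathcal V=\{u:|u|_2=1,\ |u|_1\le4r/\lambda\}$.

Let $f(z)=\min\{|z|,(2H-|z|)_+\}^2$. This function is $2H$-Lipschitz, is at most $z^2$, equals $z^2$ on $[-H,H]$, and vanishes outside $[-2H,2H]$. Taylor's theorem gives
\[
\Gamma\ge\tfrac12\sigma'(H+4LH)\,|h|_2^2\,P_M\big[f(u\tr W)1\{|\vt_0\tr W|\le H\}\big].
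\]
The population value of the last average is at least $1/(2L^2)$ by \eqref{small}. By \eqref{contr} and (A4), its expected uniform deviation over $\mathcal V$ is at most $C(r/\lambda)\sqrt{\log p/M}\le Cr$. For small $r$, Markov's inequality therefore gives $\Gamma\ge c|h|_2^2$ outside an event of probability $\delta/8$. Hence $|h|_2\le Cr$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:upper}]
We use $\E\{\sigma(\vt_0\tr W)W\}=\E(YW)$ and the following fact. If $V$ is a bounded function of a record, then $|(P_M-P)(VW)|_\infty\le\lambda/4$ with probability at least $1-\delta/16$, provided $C_1$ is large. For the coordinates of $X$ this follows from sub-Gaussian concentration and a union bound. For the other two it follows from Chebyshev's inequality.

For $\wh\vt_{\rm sup}$, apply this with $V=\sigma(\vt_0\tr W)-Y$, and apply Lemma~\ref{lem:lasso} with $b=0$. This gives $|\wh\vt_{\rm sup}-\vt_0|_2^2\le Cs\log p/n$.

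The samples $\sL_1,\sU_1$ satisfy (A1) with $3L$ in place of $L$, so Theorem~\ref{thm:label} applies to $T$. Take its failure probability to be $\delta/8$ and condition on $T$. For $\wh\vt_{\rm syn}$, let $e_1$ consist of the centered averages over $\sU_2$, so that $|e_1|_\infty\le\lambda/2$ outside an event of probability $\delta/8$. The first two coordinates of the remainder $e_2$ are the sampling errors of the averages of $Y$ and $YS$ on $\sL_2$. They are at most $Cn^{-1/2}$ outside an event of probability $\delta/8$. The other coordinates form the vector $\E\{(Y-T)X\}$. For any unit vector $u$,
\[
|\E\{(Y-T)u\tr X\}|\le\|Y-\E(T\mid X,Y)\|_2\,\|u\tr X\|_2\le C(n^{-1/2}+\eps).
\]
Lemma~\ref{lem:lasso} then gives $|\wh\vt_{\rm syn}-\vt_0|_2^2\le C(s\log p/N+1/n+\eps^2)$.

Finally, suppose the two candidates differ. Let $\vt'$ be the one not selected, and put $u=(\wh\vt-\vt')/|\wh\vt-\vt'|_2$. Up to sign, $u$ does not depend on $\sL_3$. By the selection rule, the empirical risk on $\sL_3$ has a nonpositive derivative at $\wb\vt$ in the direction $u$. Chebyshev's inequality gives $u\tr\nabla Q(\wb\vt)\le Cn^{-1/2}$ outside an event of probability $\delta/8$. On the other hand, $\wb\vt-\vt_0=(\wh\vt-\vt')/2+(\vt'-\vt_0)$, so \eqref{hess} gives
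\[
u\tr\nabla Q(\wb\vt)\ge c|\wh\vt-\vt'|_2-C|\vt'-\vt_0|_2 .
\]
Thus $|\wh\vt-\vt_0|_2\le C(|\vt'-\vt_0|_2+n^{-1/2})$. The squared error of $\wh\vt$ is therefore at most a constant multiple of the smaller of the two bounds, plus $C/n$. It is also at most $4L^2$. These bounds imply $|\wh\vt-\vt_0|_2^2\le C\,\Xi$, and the failure probabilities sum to less than $\delta$.
\end{proof}

\section{Proofs of the Lower Bounds}

For $\varrho\in(0,1]$ there is a set $\mathcal B_\varrho$ of $s$-sparse vectors of norm $\varrho$, with pairwise distances at least $\varrho/2$ and $\log|\mathcal B_\varrho|\ge cs\log p$. This follows from the sparse Varshamov--Gilbert bound \citep[Lemma~4.10]{mas}, since $p\ge4s$ and $\log(p/s)\ge\frac12\log p$. We may assume $|\mathcal B_\varrho|\ge4$, by taking four disjoint supports if necessary.

We use Fano's inequality \citep{tsy} in the following form. Suppose that laws of the data are indexed by $\mathcal B_\varrho$, and that each has Kullback--Leibler (KL) divergence at most $\frac14\log|\mathcal B_\varrho|$ from one common law. Then every rule for recovering the index errs with probability at least $1/4$ under one of them. If the corresponding values of $\vt_0$ are $\varrho/2$ apart, every estimator has error at least $\varrho/4$ with that probability. Below, the common law is always the one with index zero.

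\begin{proof}[Proof of Theorem~\ref{thm:lower}]
By \eqref{hess} and convexity, $Q(\vt)-Q(\vt_0)\ge c\min(1,|\vt-\vt_0|_2^2)$ for all $\vt$. So it suffices to bound the squared error from below by each of the three terms of $\Xi$, truncated at one.

\emph{The term $s\log p/N$.} Let $\Pr(Y=1\mid X)=\sigma(\beta\tr X)$ with $\beta\in\mathcal B_\varrho$, and let $S$ be Poisson with mean $e^Y$ given $(X,Y)$. Then \eqref{count} holds with $g=0$, $\gamma=1$ and $F$ the Poisson law of mean one. Also \eqref{add} holds with $g_0=g_1=0$, and $r_x(\lambda)=\exp\{(e-1)(e^\lambda-1)\}$. Thus (A3) holds with $v=0$ in both settings. The logistic model is correct, with $\vt_0=(1-e,1,\beta\tr)\tr$. Conditions (A2) and (A4) hold because $X$ is isotropic and sub-Gaussian, $S$ has bounded moments, and ${\rm Var}(S\mid X)\ge1$. Even if all labels are revealed, the KL divergence from $\beta=0$ is at most $CN\varrho^2$. Take $\varrho^2=c\min(1,s\log p/N)$.

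\emph{The other two terms.} Let $S$ be independent of $X$, with the Poisson mass function $f$ of mean one. Let
\[
\Pr(Y=1\mid S,X)=\sigma(\zeta+S+\beta\tr X),\qquad\zeta\in[0,1],\quad|\beta|_2\le1 .
\]
Conditions (A2) and (A4) hold, and the law of $\sU$ does not depend on $(\zeta,\beta)$. With $a=\zeta+\beta\tr x$,
\[
p_1(t\mid x)\propto f(t)\sigma(a+t),\qquad p_0(t\mid x)\propto f(t)\sigma(-a-t).
\]
The function $\log\sigma$ is increasing and $1$-Lipschitz. Hence, for every $a$,
\[
p_1(t\mid x)\le e^tf(t),\qquad e^{-t}f(t)\le p_0(t\mid x)\le ef(t).
\]
Both laws are therefore light-tailed, and $p_0(t\mid x)\ge1/\Psi(t)$. The law $p_1$ is the tilt of $p_0$ by $e^t$. The difference of their means is the integral over $\lambda\in[0,1]$ of the variance of the tilt of $p_0$ by $e^{\lambda t}$. Each of these tilts gives mass at least $c$ to both $0$ and $1$, so the difference is at least an absolute constant. By Proposition~\ref{prop:inf}, $S$ is informative at every $x$.

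As reference laws, take the conditional laws of $S$ at $\beta=0$ with the same $\zeta$. They have the form \eqref{count} with $g=0$ and $\gamma=1$. The log ratio of $p_y(\cdot\mid x)$ to its reference law is at most $2|\beta\tr x|$ in absolute value. Hence $v(x)\le C|\beta\tr x|$ in both settings, and (A3) holds whenever $|\beta|_2\le c\eps$.

The KL divergence between the laws of the data at $(\zeta,\beta)$ and at $(0,0)$ is at most $Cn(\zeta^2+|\beta|_2^2)$. If $\eps>0$, Fano's inequality with $\zeta=0$ and $\varrho^2=c\min(\eps^2,s\log p/n)$ gives the third term. Le Cam's two point bound with $\beta=0$ and $\zeta\in\{0,cn^{-1/2}\}$ gives the term $1/n$.
\end{proof}

\begin{proof}[Proof of Proposition~\ref{prop:pass}]
For $b\in\mathcal B_\varrho$, let $\Pr(Y=1\mid X)=\sigma(b\tr X)$. Stein's identity gives $\E(YX)=\rho b$, where $\rho=\E\sigma'(\varrho X_1)\in(0,1/4]$ does not depend on $b$. Let $S=Y-\rho b\tr X+V$, with $V$ standard normal and independent of $(X,Y)$. Then $r_x(\lambda)=e^\lambda$, and (A1)--(A4) hold with $\eps=0$. The logistic model is correct, with $\vt_0=(-1/2,1,(1+\rho)b\tr)\tr$. The moments
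\[
\E S=1/2,\qquad\E(SX)=0,\qquad\E S^2=3/2-\rho^2\varrho^2
\]
are the same for all $b\in\mathcal B_\varrho$. On this family, therefore, $\wt\vt$ is a function of $\sL$ alone. The KL divergence of the law of $\sL$ from its law at $b=0$ is at most $Cn\varrho^2$. Apply Fano's inequality with $\varrho^2=c\min(1,s\log p/n)$.
\end{proof}

\begin{proof}[Proof of Proposition~\ref{prop:tail}]
Let $f(u)=1/\{4\cosh^2(u/2)\}$ be the logistic density. Let $F_y$ have density $f_y(u)=f(u)\{1+(2y-1)\tanh(u/2)\}$. These laws have means $2y-1$ and exponential tails, and $f_1(u)/f_0(u)=e^u$. For $b\in\mathcal B_\varrho$, let $\Pr(Y=1\mid X)=\sigma(b\tr X)$, and let \eqref{add} hold with $g_0(x)=g_1(x)=-b\tr x/2$. The logistic model is correct, with $\vt_0=(0,1,3b\tr/2)\tr$. Conditions (A1), (A2) and (A4) hold as before.

Put $z=b\tr x/2$. The density of $S$ given $X=x$ is $f(u+z)\{1+\tanh(z)\tanh((u+z)/2)\}$. Its log ratio to $f(u)$ is
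\[
\log\cosh\frac{u+3z}2-3\log\cosh\frac{u+z}2-\log\cosh z+2\log\cosh\frac u2 .
\]
This expression and its first derivative in $z$ vanish at $z=0$. Its second derivative is bounded by $9/4$ in absolute value. So the log ratio is at most $9z^2/8$ in absolute value, uniformly in $u$.

If a log density ratio is bounded by $a$ in absolute value, the KL divergence is at most $2a^2$. Indeed, the sum of the two directed divergences is at most $a$ times the $L_1$ distance, and Pinsker's inequality applies. An unlabeled record therefore contributes at most $C\E(b\tr X)^4\le C\varrho^4$ to the divergence from $b=0$. A labeled record contributes at most $C\varrho^2$, because $\log f_y$ has a bounded second derivative. The total is at most $C(n\varrho^2+N\varrho^4)$. Apply Fano's inequality with $\varrho^2=c\min\{1,\ s\log p/n,\ (s\log p/N)^{1/2}\}$.
\end{proof}

\end{document}
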